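# Rational Locking in Optimal Transport with Order Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An order constraint requires a chosen cell to be the largest entry of a transport plan, but does not say how large it must be. We determine the value that the optimizer selects when the marginals are uniform, the costs are independent exponentials, and a fixed number of cells is constrained. As the dimension grows, the constrained entries tie, and their common value becomes a deterministic function of their total cost. This function is a devil's staircase: it is continuous, with a plateau at every rational height in $(0,1]$ and at no irrational height. The locking is exact at finite size. For each fraction $a/b\in(0,1]$, with probability bounded away from zero, the largest entry is exactly $a/b$ of the mass of a row and every entry is a multiple of $1/b$ of that mass. The proof finds the limiting cost of the random assignment problem under an arbitrary real capacity on the cells.

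## 1. Introduction

Optimal transport (OT) returns a plan as well as a cost, and the large entries of the plan are often read as an explanation of how two objects correspond. Lim et al. (2022) let a user steer this explanation through *order constraints*. The user marks $k$ cells, which must then be the $k$ largest entries, in a given order. This fixes the ranks of the marked entries and leaves their values to the optimizer. We ask which values it chooses.

Take one marked cell and uniform marginals on $n$ points, scaled so that each row has mass 1. Without the constraint, the optimal plan is a permutation. With it, the plan can put mass 1 on the marked cell and pay its full cost. It can also put a mass $x<1$ there and cap all other entries at $x$, which splits every row. One might expect that a single cell cannot justify changing all $n$ rows. With independent costs, however, the whole optimal assignment costs about as much as one typical cell, so the two options compete at every size.

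We make four contributions: (1) we find the limiting law of the marked entries and of the optimal cost; (2) we prove that the atoms of the first law are exactly the rationals in $(0,1]$; (3) we show that each of these rationals is attained exactly at finite $n$, with probability bounded away from zero; and (4) we solve the underlying capacity-constrained assignment problem for every real capacity.

After reviewing related work, we state the result in Section 2. Section 3 introduces the capacity problem, Section 4 constructs the plateaus and proves the main theorem, and Section 5 draws consequences for explainability. The longer proofs are in the Appendix.

**Related Work** Lim et al. (2022) give feasibility conditions, an algorithm and a search procedure for order constraints. Their pruning bound also treats the marked entries as a common capacity $x$, but they do not study the optimal $x$. OT with a prescribed capacity is studied by Korman & McCann (2015).

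For independent costs, capacity 1 is the random assignment problem, whose limit $\pi^2/6$ was established by Aldous (2001). Capacities $1/2,1/3,\dots$ give minimum-cost regular subgraphs, the setting of Wästlund (2006; 2010). Those methods use integer degrees and a separate independent cost for each unit of flow, so they do not cover the capacities in between. Leconte et al. (2013) allow integer edge capacities, but maximize the size of an unweighted allocation.

Several of our tools come from this literature. The truncation of potentials is due to Wästlund (2012). The clipped tree recursion appears in Hajek (1990), Leconte et al. (2013) and Anantharam & Salez (2016). Our conserved quantity extends the one used for matchings and tours by Parisi & Wästlund (2012). Our expansion argument is modeled on Talagrand (1995) and Frieze & Sorkin (2007). The contrast between rationals and irrationals resembles that in Aubry–Mather theory (Aubry & Le Daeron, 1983; Mather, 1990), from which we borrow the idea of comparing two solutions through their maximum and minimum.

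## 2. Order Constraints with Random Costs

**Notation** The rows and columns of an $n\times n$ matrix form the vertex set $V$ of a complete bipartite graph, whose edges are the cells. For $\phi\in\mathbb R^V$ and a cell $e=ij$, put $\phi(e)=\phi_i+\phi_j$. Let $\Sigma(\phi)=\sum_v\phi_v$, and let $\|\phi\|$ be the Euclidean norm. A *shift* adds a constant on rows and subtracts it on columns. We write $\{t\}$ for the fractional part of $t$ and $[r]_0^1$ for the point of $[0,1]$ nearest to $r$, and we set $\operatorname{sign}0=0$. "Whp" means with probability tending to 1 as $n\to\infty$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

**Formulation** Fix $k\ge1$ and a deterministic set $\Lambda=\{e_1,\dots,e_k\}$ of marked cells in distinct rows and columns. Let the costs $D_e$ be independent exponentials of mean 1. After multiplying the plan by $n$, the problem of Lim et al. (2022) with uniform marginals is

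$$\min\ \langle D,P\rangle\quad\text{s.t.}\quad P\text{ doubly stochastic},\quad P_{e_k}\ge\dots\ge P_{e_1}\ge P_e\ \text{ for } e\notin\Lambda. \tag{1}$$

Its minimizer $P^*$ is almost surely unique. Let $x_n=P^*_{e_1}$. Let $\Gamma=\sum_{e\in\Lambda}D_e$, a Gamma variable of shape $k$.

**Theorem 2.1.** *There is a continuous, strictly convex function $F$ on $(0,1]$, independent of $k$, with $F(1)=\pi^2/6$ and $F(0+)=\infty$, for which the following holds. Put*
$$x^*(y)=\arg\min_{0<x\le1}\ \big(xy+F(x)\big),\qquad y\ge0.$$

*(i) Whp all $k$ marked entries equal $x_n$. Moreover, $x_n-x^*(\Gamma)\to0$ and $\langle D,P^*\rangle-\min_x(x\Gamma+F(x))\to0$ in probability.*

*(ii) The function $x^*$ is continuous and nonincreasing, and maps $[0,\infty)$ onto $(0,1]$. Its level set at $r\in(0,1]$ has positive length if and only if $r$ is rational.*

*(iii) For every rational $r=a/b\in(0,1]$,*
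$$\liminf_{n\to\infty}\ \mathbb P\big(x_n=r\text{ and }bP^*\text{ is an integer matrix}\big)>0.$$

Of course $x_n$ is rational for each $n$, since (1) is a linear program. The point of (iii) is that every *fixed* rational keeps positive probability as $n$ grows. Proposition 3.2 characterizes $F$.

## 3. The Capacity Problem

For $1\le t\le n$, a *$t$-flow* is a matrix $f$ with entries in $[0,1]$, all row and column sums equal to $t$, and $f_e=1$ on $\Lambda$. One exists: mix the all-ones matrix with a permutation matrix containing $\Lambda$. Define

$$G_n(t)=\min_f\sum_{e\notin\Lambda}D_ef_e,\qquad F_n(x)=xG_n(1/x),$$

with $F_n=+\infty$ outside $[1/n,1]$. The cheapest plan in (1) whose marked entries all equal $x$ costs $x\Gamma+F_n(x)$. Note that $F_n$ is independent of $\Gamma$.

**Duality** Put $\xi=nD$. Linear programming duality gives

$$nG_n(t)=\max_\phi\ \big(t\Sigma(\phi)-W(\phi)\big),\qquad W(\phi)=\sum_{e\in\Lambda}\phi(e)+\sum_{e\notin\Lambda}(\phi(e)-\xi_e)_+ . \tag{2}$$

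A $t$-flow $f$ and a potential $\phi$ are both optimal if and only if, for all $e\notin\Lambda$,

$$\phi(e)>\xi_e\Rightarrow f_e=1,\qquad \phi(e)<\xi_e\Rightarrow f_e=0. \tag{3}$$

Since $nF_n(x)=\max_\phi(\Sigma(\phi)-xW(\phi))$, the function $F_n$ is convex, and

$$I_n(t):=\{W(\phi)/n:\ \phi\text{ optimal at }t\}=-\partial F_n(1/t). \tag{4}$$

Thus $I_n(t)$ is an interval that moves to the right as $t$ increases. A value $x$ minimizes $x\Gamma+F_n(x)$ exactly when $\Gamma\in I_n(1/x)$.

Shifts preserve optimality. Call $\phi$ *centered* if its sum over rows equals its sum over columns.

**Proposition 3.1** (Size of potentials). *For each $T>1$ there is $C$ such that, whp, $\|\phi\|^2\le Cn$ for every $t\in(1,T]$ and every centered optimal $\phi$. At $t=1$ the bound holds for some optimal $\phi$ with $W(\phi)/n=\max I_n(1)$.*

The proof is in the Appendix. Let $\phi$ be optimal with $\|\phi\|^2\le Cn$, and suppose that $K$ unmarked cells have $\phi(e)>\xi_e$. These cells and the marked ones carry flow 1, so each vertex meets at most $t$ of them. By Cauchy–Schwarz,

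$$-O(\sqrt n)\le W(\phi)\le\sqrt{2tCn(K+k)}=O(n). \tag{5}$$

**The Limit** A *tail* is a bounded, nonincreasing, right-continuous function $A:[0,1)\to[0,\infty)$, extended by zero elsewhere. Let $S_A$ be the sum of the points of a Poisson process on $(0,1]$ whose intensity $\nu_A$ satisfies $\nu_A((z,1])=A(z)$. Put $p(A,z)=\mathbb P(S_A<t-z)$. The *cavity equation* for a family of tails is

$$A_\lambda(z)=\int_{-\lambda}^\infty p(A_s,z)\,ds,\qquad\lambda\in\mathbb R,\quad 0\le z<1. \tag{6}$$

**Proposition 3.2** (Limiting cost). *For irrational $t>1$, equation (6) has exactly one solution. Put*
$$g(t)=\int_{\mathbb R}\big(\mathbb E\operatorname{sign}(t-S_{A_\lambda})+\operatorname{sign}\lambda\big)\,d\lambda .$$
*For every $t\ge1$, $G_n(t)$ converges in probability to $G(t)=\pi^2/6+\int_1^tg(s)\,ds$. At every irrational $t>1$, $G$ is differentiable with derivative $g(t)$.*

This proof is also in the Appendix. The function in Theorem 2.1 is $F(x)=xG(1/x)$.

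## 4. Locking via Planted Trees

A connected component of the cells with $0<f_e<1$ exchanges an integer amount of flow with the rest of the graph. If it has $q$ more rows than columns, then $qt$ must be an integer. Shifting the potentials on such a component changes $\Sigma(\phi)$ when $q\ne0$, and so widens $I_n(t)$. We show that at each rational $t$ the expected number of components that can be shifted in this way is of order $n$.

**Proposition 4.1** (Corners). *For each rational $t\ge1$ there is $c>0$ such that, for large $n$, the interval $I_n(t)\cap[c,1/c]$ has length at least $c$ with probability at least $c$.*

*Proof.* For a constant $L$ chosen below, the *canonical* potential $\phi$ is the optimal potential nearest to the constant vector $L$. It is centered. By Proposition 3.1, $\|\phi\|^2\le Cn$ whp. If $t>1$, this $C$ does not depend on $L$.

An unmarked cell is *tight* if $\phi(e)=\xi_e$. Call a component of the graph of tight cells *movable* if it has more rows than columns, and every unmarked non-tight cell meeting it has $|\phi(e)-\xi_e|\ge1$. Let $N\le n$ be the number of movable components.

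Add 1 on the rows and subtract 1 on the columns of all movable components. This leaves $\phi(e)$ unchanged on tight cells and changes it by at most 1 elsewhere, so (3) still holds. It raises $\Sigma(\phi)$ by at least $N$, and hence raises $W=t\Sigma-nG_n$ by at least $N$. In view of (5), it suffices to prove that $\mathbb EN\ge cn$.

Below we delete boundedly many rows and columns and keep the costs $\xi$ on the remaining *block*. The change of scale affects only constants.

*The case $t=1$.* Take $L=1$. Delete a row $i$ and a column $j$ that avoid $\Lambda$, and let $\phi'$ be the canonical potential of the block. Suppose that $\|\phi'\|^2\le Cn$, that $\xi_{ij}\le1$, and that each cell joining $i$ or $j$ to a block vertex $w$ has $\xi_e\ge2+|\phi'_w|$. This event has probability at least $c/n$.

Extend an optimal block flow by $f_{ij}=1$, and extend $\phi'$ by $\phi_i=\phi_j=1$. Then (3) holds. By (3) again, every optimal potential restricts to an optimal potential of the block. So the extension is canonical, and $\{i\}$ is movable. For fixed $i$ these events are disjoint as $j$ varies, which gives $\mathbb EN\ge cn$.

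*A tree for $t>1$.* Let $q$ be the denominator of $t$ in lowest terms. Form a tree $\mathcal T$ with rows $r_1,\dots,r_q,r'_1,\dots,r'_{q-1}$ and columns $c_1,\dots,c_{q-1}$. For $1\le j<q$, its edges and their flows are

$$f(r_jc_j)=\{jt\},\qquad f(r_{j+1}c_j)=1-\{jt\},\qquad f(r'_jc_j)=\{t\}.$$

These flows lie in $(0,1)$. At each vertex they sum to $\{t\}$ or $1+\{t\}$, which falls short of $t$ by a nonnegative integer. Attach that many half-edges, or *stubs*, to the vertex. Let $h=3q-2$ and $\sigma$ be the numbers of vertices and stubs of $\mathcal T$. Together with its transpose $\mathcal T'$, it has $h$ rows, $h$ columns, $\sigma$ row stubs and $\sigma$ column stubs.

*Places to attach the stubs.* Work in a block of size $n-h$. By the case $t=1$ and the monotonicity of $I_n$, with probability at least $c$ the canonical potential has $W(\phi)\ge cn$ and $\|\phi\|^2\le Cn$. By (5), at least $cn$ unmarked cells then have $\phi(e)>\xi_e$. None of these constants depends on $L$.

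Call such a cell *good* if $|\phi|\le L-3$ at both endpoints. At most $tCn/(L-3)^2$ of them are not good, so we can fix $L$ large enough that $cn$ good cells remain. Each vertex meets at most $t$ of these.

Call a $\sigma$-tuple $E$ of unmarked cells *admissible* if its cells and those of $\Lambda$ lie in distinct rows and columns. On the event above, at least $cn^\sigma$ admissible tuples consist of good cells. There are at most $n^{2\sigma}$ admissible tuples. By symmetry, for any fixed one $E$,

$$\mathbb P\big(\text{all cells of }E\text{ are good, and }\|\phi\|^2\le Cn\big)\ge cn^{-\sigma}.$$

Let $\phi'$ be the canonical potential of the block problem in which $\Lambda\cup E$ is marked. On the displayed event $\phi'=\phi$, because the two concave objectives in (2) differ by a constant near $\phi$. That event also forces $\xi_e<2L$ for all $e\in E$, which has probability at most $(2L/n)^\sigma$ and is independent of $\phi'$. Dividing, we find that with probability at least $c$,

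$$\|\phi'\|^2\le Cn,\qquad |\phi'|\le L-3\ \text{ at all endpoints of }E. \tag{7}$$

*Planting.* Place $\mathcal T\cup\mathcal T'$ on $h$ rows and $h$ columns that avoid $\Lambda$, and choose an admissible $E$ in the remaining block. Join the $\ell$-th row stub to the column of the $\ell$-th cell of $E$, and the $\ell$-th column stub to its row. There are at least $cn^{2h+2\sigma}$ such choices. Call a choice *successful* if (7) holds and:

- the $2h-2$ tree cells have $\xi_e\in[2L,\,2L+1/(2h)]$;
- the $2\sigma$ stub cells have $\xi_e\le1$;
- the cells of $E$ have $\xi_e>2L$;
- every other cell meeting the trees has $\xi_e\ge2L+3+|\phi'_w|$, where $w$ is its block endpoint (the last term is omitted if there is none).

Given (7), the last two conditions hold with probability bounded below, since $\sum_w|\phi'_w|=O(n)$. So each choice succeeds with probability at least $cn^{-(2h-2)-2\sigma}$. The expected number of successful choices is therefore at least $cn^2$.

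Consider a successful choice. On each tree, the solutions of $\phi(e)=\xi_e$ form a line of shifts. One solution is within $1/2$ of $L$ at every vertex, so the solution nearest to $L$ is within 1 of $L$ at every vertex. Extend $\phi'$ by these nearest solutions. Take an optimal block flow with $\Lambda\cup E$ marked, remove the units on $E$, put flow 1 on the stub cells, and use the flows above on the trees. The result is a $t$-flow.

Stub cells have $\phi(e)\ge2\ge\xi_e+1$. Cells of $E$ have $\phi(e)<\xi_e$. The remaining non-tree cells meeting the trees have $\phi(e)\le\xi_e-1$. Thus (3) holds. Every optimal potential satisfies (3) with this flow, so it is optimal for the block problem and lies on the two lines. Hence our extension is canonical. Both trees are components of its tight graph, and $\mathcal T$ is movable.

The stubs are the only cells with $\xi_e\le1$ that meet the trees. So these two components determine a successful choice up to boundedly many possibilities, and there are at most $CNn$ successful choices. Therefore $\mathbb EN\ge cn$. ∎

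*Proof of Theorem 2.1.* By Proposition 3.1, whp the slopes $\Sigma(\phi)/n$ of $G_n$ are bounded on $[1,T]$. Proposition 3.2 then gives $F_n\to F$ in probability, uniformly on each interval $[1/T,1]$. So $F$ is continuous and convex, and it is nonincreasing by (4) and (5). Each unmarked row pays at least the sum of its $\lfloor t\rfloor$ smallest costs. The law of large numbers gives $G(t)\ge t(t-1)/2$, so $F(0+)=\infty$.

(ii) Let $r<1$ be rational and $\varepsilon$ small. By Proposition 4.1, with probability at least $c$,
$$F_n(r+\varepsilon)+F_n(r-\varepsilon)-2F_n(r)\ge c\varepsilon .$$
The deterministic limit $F$ satisfies the same inequality, so it has a corner at $r$. Similarly $F'(1-)<0$. The corners are dense, so $F$ is strictly convex. By Proposition 3.2 it is differentiable at the irrationals. Claim (ii) follows, because $x^*(y)=r$ exactly when $-y\in\partial F(r)$.

(i) Let $\hat x$ be any minimizer of $x\Gamma+F_n(x)$. By convexity and the convergence above, $\hat x-x^*(\Gamma)\to0$ in probability, and the minimum values converge as well. In particular, $\hat x\ge1/T$ with probability close to 1 when $T$ is large.

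Proposition 3.1 and (4) then give an optimal $\phi$ at $t=1/\hat x$ with $\|\phi\|^2\le Cn$. It can be chosen with $W(\phi)=n\Gamma$ if $\hat x<1$, and with $W(\phi)\ge n\Gamma$ if $\hat x=1$. For any feasible $P$ in (1), with $x=P_{e_1}$,

$$n\langle D,P\rangle=\Sigma(\phi)+\sum_e(\xi_e-\phi(e))P_e\ \ge\ \Sigma(\phi)+x\big(n\Gamma-W(\phi)\big)+\sum_{e\in\Lambda}(\xi_e-\phi(e))(P_e-x).$$

The first two terms on the right sum to at least $n(\hat x\Gamma+F_n(\hat x))$. The last sum is nonnegative whp, since $\xi_e=nD_e$ while $\phi(e)=O(\sqrt n)$. So $\hat xf$ solves (1) for every optimal $(1/\hat x)$-flow $f$. By uniqueness, $P^*=\hat xf$ whp.

(iii) The variable $\Gamma$ is independent of $I_n$ and has a continuous positive density on $(0,\infty)$. Proposition 4.1 gives $\mathbb P(\Gamma\in I_n(1/r))\ge c$. On this event we may take $\hat x=r$ above. The optimal flow $f=P^*/r$ is then unique, hence a vertex. The matrix $af$ has integer row sums, column sums and bounds, so it is integral by total unimodularity. Finally, $bP^*=af$. ∎

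## 5. Consequences for Explainability

**Corollary 5.1.** *Whp all $k!$ orderings of the marked cells give the same plan. For each $\varepsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, at least $cn$ unmarked entries equal the marked ones.*

*Proof.* The plan $\hat xf$ does not depend on the ordering. For the second claim, apply (5) to the potential in the proof of (i), which has $W(\phi)\ge n\Gamma$. ∎

**Remark 5.2.** Wästlund (2006) showed that the shortest tour in $K_{n,n}$ with independent uniform $[0,1]$ costs converges in probability to a constant, approximately $4.0831$. A tour is a 2-flow with no marked cells. The truncated problems that determine $G$ in Appendix A.4 have the same limits in that setting, so $G(2)\le4.084$. Hence $x=1/2$ beats $x=1$ once $y>0.795>G(2)-2G(1)$. For large $n$, a single order constraint therefore splits *every* row and column with probability at least $e^{-0.795}-o(1)>0.45$.

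## 6. Conclusions

With independent costs, a fixed number of order constraints selects a capacity for the whole plan, and this capacity locks onto rational values. Two refinements remain open. We have not shown that the plateaus have full measure, that is, that $x^*(\Gamma)$ is almost surely rational. We also have not shown that $\mathbb P(x_n=r)$ converges to the whole atom at $r$. It would be of interest to treat geometric costs, and marked cells that are chosen after seeing the costs.

## References

Aldous, D. The ζ(2) limit in the random assignment problem. *Random Structures Algorithms*, 18:381–418, 2001.

Anantharam, V. and Salez, J. The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.*, 26:305–327, 2016.

Aubry, S. and Le Daeron, P. Y. The discrete Frenkel–Kontorova model and its extensions I. *Physica D*, 8:381–422, 1983.

Frieze, A. and Sorkin, G. B. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM J. Comput.*, 36:1435–1452, 2007.

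Hajek, B. Performance of global load balancing by local adjustment. *IEEE Trans. Inform. Theory*, 36:1398–1414, 1990.

Korman, J. and McCann, R. J. Optimal transportation with capacity constraints. *Trans. Amer. Math. Soc.*, 367:1501–1521, 2015.

Leconte, M., Lelarge, M., and Massoulié, L. Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing. In *SODA*, 2013. arXiv:1207.1659.

Lim, F., Wynter, L., and Lim, S. H. Order constraints in optimal transport. In *ICML*, 2022. arXiv:2110.07275.

Mather, J. N. Differentiability of the minimal average action as a function of the rotation number. *Bol. Soc. Brasil. Mat.*, 21:59–70, 1990.

Parisi, G. and Wästlund, J. Mean field matching and traveling salesman problems in pseudo-dimension 1. Preprint, 2012.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81:73–205, 1995.

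Wästlund, J. The limit in the mean field bipartite travelling salesman problem. Preprint, 2006.

Wästlund, J. The mean field traveling salesman and related problems. *Acta Math.*, 204:91–150, 2010.

Wästlund, J. Replica symmetry of the minimum matching. *Ann. of Math.*, 175:1061–1091, 2012. Extended version: arXiv:0908.1920.

## Appendix

Section A.1 proves Proposition 3.1. Sections A.2 and A.3 study the cavity equation and a truncated version of it on a tree. Section A.4 combines them to prove Proposition 3.2.

### A.1. Potentials

Let $n_0=\lfloor n/(2k+4)\rfloor$ and $L_j=C_1\log(n/j)$, where $C_1=C_1(k,T)$ is large.

**Lemma A.1.** *Whp the following hold, also with rows and columns exchanged.*

*(a) If $I$ is a set of $j$ rows, $1\le j\le n_0$, and $J$ is a set of at most $(k+2)j$ columns, then more than $Tj$ unmarked cells of $I\times J^c$ have $\xi_e\le L_j$.*

*(b) Any $n_0$ rows and $n_0$ columns span more than $Tn_0$ unmarked cells with $\xi_e\le C_1$.*

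*Proof.* In (a) we may assume $|J|=(k+2)j\le n/2$. The count is binomial with mean at least $jL_j/6$. By Chernoff's bound it is too small with probability at most $e^{-jL_j/48}$. There are at most $(en/j)^{(k+3)j}$ pairs $(I,J)$. For large $C_1$ the total failure probability is at most $\sum_{j\le n_0}(j/n)^j=o(1)$. In (b) there are at most $4^n$ pairs, and each fails with probability at most $e^{-cC_1n}$. ∎

**Restatement of Proposition 3.1** *Whp, $\|\phi\|^2\le Cn$ for all centered optimal potentials at all $t\in(1,T]$, and for some optimal potential maximizing $W$ at $t=1$.*

*Proof.* Assume the conclusions of Lemma A.1, and let $\phi$ be optimal at $t\in(1,T]$. Sort its row values as $u_1\ge\dots\ge u_n$ and its column values as $v_1\ge\dots\ge v_n$. An unmarked cell with positive flow has $\phi(e)\ge0$. Counting the flow into the columns of value at most $-s$ gives, for every real $s$,

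$$\#\{j:v_j\le-s\}\le\#\{i:u_i\ge s\}+k. \tag{8}$$

For $j\le n_0$, let $I$ be the top $j$ rows and $J$ the set of columns of value at most $L_j-u_j$. Every unmarked cell of $I\times J^c$ with $\xi_e\le L_j$ has flow 1 by (3), so there are at most $Tj$ of them. By (a), $|J|>(k+2)j$. Now (8) gives $u_{2j}\ge u_j-L_j$. Iterating, $u_j\le u_{n_0}+C\log^2(n/j)$ for all $j$. The same holds for $v$.

By (b) and (3), $u_{n_0}+v_{n_0}\le C_1$. Shift so that $u_{n_0}=v_{n_0}$. Then $\sum_w(\phi_w)_+^2\le Cn$ and $\max\phi\le C\log^2n$.

Since $t>1$, every vertex meets an unmarked cell with positive flow, so $\min\phi\ge-\max\phi$. Integrate (8) against $2s\,ds$ over $[0,C\log^2n]$. This bounds $\sum_j(-v_j)_+^2$ by $Cn+O(\log^4n)$, and the same argument applies to rows. Centering is the shift that minimizes the norm, so the first claim follows.

For $t=1$, take a limit of centered optimal potentials as $t\downarrow1$. The limit is optimal, and it maximizes $W$ by the monotonicity of $I_n$. ∎

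### A.2. The Cavity Equation

Throughout, $t>1$. Put $H(A)=\mathbb E(t-S_A)_+$. For tails $A,B$, let $\Delta=B-A$ and $A^\tau=A+\tau\Delta$. Differentiating the Poisson series gives, for bounded $\psi$,
$$\frac d{d\tau}\mathbb E\psi(S_{A^\tau})=\int\mathbb E\big[\psi(S_{A^\tau}+y)-\psi(S_{A^\tau})\big]\,(\nu_B-\nu_A)(dy).$$
Take $\psi$ to be the indicator of $(-\infty,t-z)$, and then integrate over $z\in(0,t)$. We obtain

$$p(A,z)-p(B,z)=\int_0^1\mathbb E\,\Delta(t-z-S_{A^\tau})\,d\tau\quad\text{for a.e. }z, \tag{9}$$

$$H(A)-H(B)=\int_0^1\!\!\int_0^1\Delta(z)\,p(A^\tau,z)\,dz\,d\tau. \tag{10}$$

Thus $A\mapsto p(A,\cdot)$ is nonincreasing, and 1-Lipschitz in $L^1$. Also $p(A,z)\ge e^{-A(0)}>0$ for $z\in[0,1)$.

Let $\overline A_\lambda$ and $\underline A_\lambda$ be families of tails that are 1-Lipschitz in $\lambda$ for each $z$. A prime denotes the derivative in the subscript. By (10), the function $Q(\lambda)=H(\overline A_\lambda)+H(\underline A_{-\lambda})$ is Lipschitz, and almost everywhere

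$$Q'(\lambda)=\int_0^1\Big(p(\underline A_{-\lambda},z)\,\underline A'_{-\lambda}(z)-p(\overline A_\lambda,z)\,\overline A'_\lambda(z)\Big)dz. \tag{11}$$

**Lemma A.2.** *For irrational $t>1$, equation (6) has at most one solution.*

*Proof.* Let $A,B$ be solutions, and put $\overline A=\max(A,B)$ and $\underline A=\min(A,B)$. By (6), $A_\lambda(0)\to0$ as $\lambda\to-\infty$. It follows that $A_\lambda(1-)\to\infty$ as $\lambda\to\infty$. The same holds for $B$, so $Q(\pm\infty)=t$.

Almost everywhere, the derivative of $\overline A$ or $\underline A$ equals that of $A$ or $B$. Monotonicity of $p$ gives
$$\overline A'_\lambda\le p(\underline A_{-\lambda},\cdot),\qquad \underline A'_{-\lambda}\ge p(\overline A_\lambda,\cdot).$$
So the integrand in (11) is nonnegative. Its total integral is zero, and therefore both inequalities are equalities almost everywhere.

Put $\Delta^+=(A-B)_+=\overline A-B$ and $\Delta^-=(B-A)_+=B-\underline A$. By (9), almost everywhere,

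$$\partial_\lambda\Delta^+_\lambda(z)=p(\underline A_{-\lambda},z)-p(B_{-\lambda},z)=\int_0^1\mathbb E\,\Delta^-_{-\lambda}(t-z-S_\tau)\,d\tau, \tag{12}$$

where $S_\tau$ corresponds to the tail $(1-\tau)\underline A_{-\lambda}+\tau B_{-\lambda}$. A symmetric identity holds for $\Delta^-$. Hence, for almost every $z$, both $\Delta^\pm_\lambda(z)$ are nondecreasing in $\lambda$. Let $E^\pm$ be the set of $z$ with $\Delta^\pm_\lambda(z)>0$ for all large $\lambda$. These two sets are disjoint.

By (6), every intensity of a solution has an atom at 1. It then also has an atom at $\{t\}$, produced by the event $S=\lfloor t\rfloor$. So for $\tau>0$, $S_\tau$ takes the value $t-1$, and each nonnegative integer value, with positive probability. By (12) and its counterpart, each of the reflections $z\mapsto1-z$ and $z\mapsto\{t-z\}$ exchanges $E^+$ and $E^-$, up to null sets.

The composition of these reflections is the rotation by $t$, which is ergodic. So $E^+$ has measure 0 or 1. Since $E^+$ and $E^-$ are disjoint and have equal measure, both are null. Thus $A=B$. ∎

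### A.3. A Tree with Prices

Fix $\theta>0$ and $1<t\le T$. Under $\mathbb P_\lambda$, the root of a random tree has price $\lambda\in[-\theta,\theta]$. The children of a vertex of price $s$ have prices forming a rate-one Poisson process on $(-s,\theta)$. Starting from $\underline Y^0=0$ and $\overline Y^0=1$, define at each vertex $v$, with sums over its children,

$$\overline R^d_v=t-\sum_w\underline Y^{d-1}_w,\qquad \underline R^d_v=t-\sum_w\overline Y^{d-1}_w,\qquad \overline Y^d=[\overline R^d]_0^1,\qquad \underline Y^d=[\underline R^d]_0^1 .$$

The upper sequences decrease in $d$ and the lower ones increase. We omit the superscript for their limits, and the subscript at the root.

**Lemma A.3.** *Under each $\mathbb P_\lambda$, almost surely $\overline R=\underline R=:R$. The law of $R$ is that of $t-S_{A_\lambda}$, where $A_\lambda(z)=\int_{-\lambda}^\theta p(A_s,z)\,ds$. With constants depending only on $T$, for $0\le\lambda\le\theta$,*

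$$\mathbb P_\lambda(R\ge0)\le Ce^{-c\lambda},\qquad \mathbb P_{-\lambda}(R\ne t)\le A_{-\lambda}(0)\le Ce^{-c\lambda},\qquad A_\lambda(0)\le\lambda+C. \tag{13}$$

*Proof.* Let $\overline A_\lambda(z)=\int_{-\lambda}^\theta\mathbb P_s(\overline Y>z)\,ds$, and define $\underline A$ in the same way from $\underline Y$. The recursion gives $\overline A'_\lambda=p(\underline A_{-\lambda},\cdot)$ and $\underline A'_{-\lambda}=p(\overline A_\lambda,\cdot)$. By (11), $Q$ is constant. Both families vanish at $-\theta$, so $Q(\theta)=Q(-\theta)$ reads $H(\overline A_\theta)=H(\underline A_\theta)$. Since $\overline A\ge\underline A$, (10) forces $\overline A_\theta=\underline A_\theta$. So $\overline Y=\underline Y$ almost surely at almost every price, which proves the first two claims.

Next, $2H(A_0)=Q(\theta)\ge t$. As $R\le t$, this gives $\mathbb P_0(R>t/4)\ge1/3$. By monotonicity, $p(A_s,1/4)\ge1/3$ for $s\le0$, so $A_\lambda(1/4)\ge\lambda/3$ for $\lambda\ge0$. The event $R\ge0$ allows at most $4T$ Poisson points above $1/4$. This gives the first bound in (13), and the others follow by integration. ∎

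**A crossing inequality** Write $Y=[R]_0^1$, and let $\mu=\int_{-\theta}^\theta\mathbb P_\lambda\,d\lambda$, a finite measure on priced trees. Define
$$\ell^+(\lambda,r)=\mathbf 1_{r\ge0}\,\mathbb P_{-\lambda}(Y>r),\qquad \ell^-(\lambda,r)=\mathbf 1_{r>0}\,\mathbb P_{-\lambda}(Y\ge r),\qquad dm^\pm=\ell^\pm(\lambda,R)\,d\mu.$$
The density of $m^+$ is positive exactly when $R\in[0,1)$, and that of $m^-$ exactly when $R\in(0,1]$.

Couple the laws $\mathbb P_\lambda$ by adding children to the root as $\lambda$ increases. Then $R$ is a decreasing jump process. It jumps at rate one, and a jump at time $\lambda$ has the law of $Y$ under $\mathbb P_{-\lambda}$. It crosses any level $y$ at most once. Computing the expected number of crossings gives

$$\int_{-s}^\theta\mathbb E_\lambda\,\ell^+(\lambda,R-y)\,d\lambda=\mathbb P_{-s}(R\ge y)-\mathbb P_\theta(R\ge y),$$
$$\int_{-s}^\theta\mathbb E_\lambda\,\ell^-(\lambda,R-y)\,d\lambda=\mathbb P_{-s}(R>y)-\mathbb P_\theta(R>y).$$

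Taking $y=0$ and $s=\theta$ shows that $m^\pm$ have mass at most 1.

Let $\rho=1-e^{-2\theta}$, and note that $\mathbb P_\theta(R=t)\ge e^{-2\theta}$. So the first right-hand side is at most $\rho\,\ell^-(s,y)$ for $y\in(0,1]$, and the second is at most $\rho\,\ell^+(s,y)$ for $y\in[0,1)$. For a set $\mathcal B$ of priced trees, let $N_{\mathcal B}$ count the children of the root whose subtree lies in $\mathcal B$. Apply the Mecke formula for Poisson processes, with $s$ the price and $y$ the value of the added child. This yields

$$\int N_{\mathcal B}\,dm^+\le\rho\,m^-(\mathcal B)\ \text{ if }\mathcal B\subseteq\{0<R\le1\},\qquad \int N_{\mathcal B}\,dm^-\le\rho\,m^+(\mathcal B)\ \text{ if }\mathcal B\subseteq\{0\le R<1\}. \tag{14}$$

**Lemma A.4.** *Under each $\mathbb P_\lambda$, almost surely $\overline R^d=\underline R^d$ for all large $d$.*

*Proof.* Let $\mathcal U^+$ be the event that $\overline Y^d>Y$ for all $d$, and $\mathcal U^-$ the event that $\underline Y^d<Y$ for all $d$. By Lemma A.3, almost everywhere on $\mathcal U^+$ we have $0\le R<1$. Some child also lies in $\mathcal U^-$, because there are finitely many children. Likewise, on $\mathcal U^-$ we have $0<R\le1$ and some child lies in $\mathcal U^+$. By (14),
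$$m^+(\mathcal U^+)\le\rho\,m^-(\mathcal U^-)\le\rho^2m^+(\mathcal U^+).$$
So $\mu(\mathcal U^\pm)=0$, and almost surely no child of the root lies in either set. ∎

The next lemma is uniform in $\theta$. It is what prevents a corner from forming at an irrational point as $\theta\to\infty$.

**Lemma A.5.** *Let $t_0>1$ be irrational and $\varepsilon>0$. There is $\delta>0$ such that $\mathbb P_\lambda(0<|R|<\delta)\le\varepsilon$ whenever $|t-t_0|\le\delta$, $\theta\ge1/\delta$ and $|\lambda|\le\theta$.*

*Proof.* We may assume that $t\in(1,T]$ is not an integer. Call a vertex *free* if $0<R_v<1$. Let $\mathcal B_d$ be the event that the root starts a downward path of $d+1$ free vertices, and write $N_d=N_{\mathcal B_d}$. Then $\mathcal B_{d+1}=\mathcal B_0\cap\{N_d\ge1\}$. By (13),

$$\mu(\mathcal B_0,\ |\lambda|\ge L)\le Ce^{-cL}\qquad(L\ge0). \tag{15}$$

*Free paths are short.* Let $m=m^++m^-$. By (14),
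$$m(N_d\ge2)\le\int N_d\,dm-m(N_d\ge1)\le m(\mathcal B_d)-m(\mathcal B_{d+1}).$$
The left side is nonincreasing in $d$, so it is at most $2/(d+1)$.

Fix $L\ge2$ and let $\theta\ge L+2$. Put
$$a_d(L)=\mu(\mathcal B_d,\ |\lambda|\le L,\ R\le1/2),\qquad b_d(L)=\mu(\mathcal B_d,\ |\lambda|\le L,\ R>1/2).$$
Consider a root of price $\lambda\in[L,L+1]$. With constants depending only on $L$ and $T$, (13) gives the following.

- The density $\ell^+(\lambda,\cdot)$ is at least $c$ on $[0,1)$.
- Children with $Y>0$ have total intensity at most $C$.
- Children with $Y=1$ have intensity at least $c$. To see this, use prices in $[-1,0]$ with $R=t$.
- Children with $Y=\{t\}$ have intensity at least $c$. To see this, use prices in $[1,2]$ whose only children with $Y>0$ are $\lfloor t\rfloor$ children with $Y=1$.

We use two configurations of the root's children with $Y>0$. In the first, two children are of the kind counted by $a_d(L)$, with values $y_1,y_2$, and $\lfloor t-y_1-y_2\rfloor$ children have $Y=1$. Then $R\in[0,1)$, so
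$$c\,a_d(L)^2\le m(N_d\ge2)\le 2/(d+1).$$
In the second, one child is of the kind counted by $b_d(L)$, with value $y$, one has $Y=\{t\}$, and $\lfloor t\rfloor-1$ have $Y=1$. Then $R=1-y\in(0,1/2)$, so $c\,b_d(L)\le a_d(L+1)$.

Together with (15), these bounds give a $d$ such that $\mu(\mathcal B_d)\le\varepsilon/2$ for all large $\theta$, uniformly in $t$.

*Free clusters are small.* Let $Z$ count the root and all vertices reached from it by a downward path whose non-root vertices are free. We claim that, for each $d$, $\mathbb P_\lambda(N_d=0,\ Z>M)\to0$ as $M\to\infty$, uniformly in $\lambda,t,\theta$.

For $d=0$ the event $N_0=0$ gives $Z=1$. If the claim holds for $d$, then (15) gives $\mu(\mathcal B_0\setminus\mathcal B_{d+1},\ Z>M)\to0$ uniformly. The number of free children of the root is Poisson with mean at most $C$. When $N_{d+1}=0$, all of them lie in $\mathcal B_0\setminus\mathcal B_{d+1}$. This proves the claim for $d+1$.

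Since $\mathbb P_\lambda(N_d\ge1)\le\mu(\mathcal B_d)$, there is $M$ with $\mathbb P_\lambda(Z>M)\le\varepsilon$ for all large $\theta$. A child that is not free has $Y\in\{0,1\}$. So when $Z\le M$, the recursion gives $R\in ut+\mathbb Z$ for an integer $u$ with $|u|\le M$. Because $t_0$ is irrational, the nonzero numbers of this form stay away from 0 for $t$ near $t_0$. ∎

### A.4. The Limiting Cost

**Restatement of Proposition 3.2** *For irrational $t>1$, equation (6) has a unique solution. For all $t\ge1$, $G_n(t)\to G(t)=\pi^2/6+\int_1^tg$ in probability, and $G'(t)=g(t)$ at every irrational $t>1$.*

*Proof.* Define the truncated problem and its candidate slope by
$$nG_{n,\theta}(t)=\max_{\phi\in[-\theta,\theta]^V}\Big(t\Sigma(\phi)-\sum_{e\notin\Lambda}(\phi(e)-\xi_e)_+\Big),\qquad g_\theta(t)=\int_{-\theta}^\theta\mathbb E_\lambda\operatorname{sign}R\ d\lambda .$$

*Step 1: the slope of the truncated problem.* Fix $t>1$. For a vertex $o$, let $M_o(\lambda)$ be the maximum above subject to $\phi_o=\lambda$. This function is concave. If $[X_o^-,X_o^+]$ is its set of maximizers, then
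$$X_o^-+X_o^+=\int_{-\theta}^\theta\operatorname{sign}M_o'(\lambda)\,d\lambda .$$

After negating the column variables, the objective is supermodular, so its maximizers form a compact lattice. The midpoint of the greatest and least maximizers is again a maximizer, and its value at $o$ is $(X_o^-+X_o^+)/2$. Hence the average of $X_o^-+X_o^+$ over the $2n$ vertices is a subgradient of $G_{n,\theta}$ at $t$.

Only unmarked cells with $\xi_e<2\theta$ matter. Suppose that, in the graph of these cells, the ball of radius $d$ around $o$ is a tree. Give $o$ the price $\lambda$. Give each child $w$ of a vertex $v$ of price $s$ the price $\xi_{vw}-s$, and discard it if this price is at least $\theta$.

For a concave $M$ on $[-\theta,\theta]$, consider the function
$$\lambda\mapsto\max_{|s|\le\theta}\big(M(s)-(\lambda+s-\xi)_+\big).$$
Almost everywhere, its derivative is $-[M'(\xi-\lambda)]_0^1$ if $\xi-\lambda<\theta$, and 0 otherwise. Now freeze the potentials at distance at least $d$ from $o$. A cell leading to a frozen child contributes a derivative in $[-1,0]$, and contributes 0 if that child is discarded. By induction up the tree, the maximum over the remaining variables has derivative between $\underline R^d$ and $\overline R^d$ in $\lambda$.

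These bounds do not depend on the frozen values, so their integrated forms survive maximization over those values. Thus $\underline R^d\le M_o'\le\overline R^d$ almost everywhere.

By the standard Poisson approximation, the balls of radius $d$ around two fixed vertices converge in total variation to independent trees whose edge costs at each vertex form a rate-one Poisson process on $[0,2\theta]$ (see Aldous, 2001; Wästlund, 2012). The priced tree then has law $\mathbb P_\lambda$ up to depth $d$. So the vertex averages of $\int\operatorname{sign}\underline R^d\,d\lambda$ and $\int\operatorname{sign}\overline R^d\,d\lambda$ converge in probability to their means on the tree. By Lemma A.4, both means tend to $g_\theta(t)$ as $d\to\infty$. Hence our subgradient converges in probability to $g_\theta(t)$. It is bounded by $2\theta$, so

$$G_{n,\theta}(t)-G_{n,\theta}(1)\to\int_1^tg_\theta(s)\,ds\quad\text{in probability}. \tag{16}$$

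*Step 2: removing the truncation.* By (2), $G_n\ge G_{n,\theta}-2k\theta/n$. Conversely, for $t\in[1,T]$ take an optimal $\phi$ with $\|\phi\|^2\le Cn$. Dropping the marked terms changes its objective by $O(\sqrt n)$. Lowering the values above $\theta$ to $\theta$ loses at most $t\|\phi\|^2/\theta$. Raising the values below $-\theta$ to $-\theta$ then loses nothing, since the affected cells still have $\phi(e)\le0$. So $|G_n(t)-G_{n,\theta}(t)|\le C/\theta$ whp.

The quantity $G_n(1)$ is the cost of the random assignment problem of size $n-k$. It converges in probability to $\pi^2/6$ (Aldous, 2001; Talagrand, 1995). By (16), for every $\theta$, $G_n(t)$ is whp within $C/\theta$ of $\pi^2/6+\int_1^tg_\theta$. It follows that $G_n(t)$ converges in probability to

$$G(t)=\pi^2/6+\lim_{\theta\to\infty}\int_1^tg_\theta(s)\,ds. \tag{17}$$

*Step 3: irrational points.* Let $t>1$ be irrational, and let $t_j\to t$ and $\theta_j\to\infty$. The corresponding tails from Lemma A.3 are monotone in $z$, 1-Lipschitz in $\lambda$, and obey (13). By Helly's theorem, every subsequence has a further subsequence that converges in $L^1(dz)$ for each $\lambda$.

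By (9) and (13), the limit satisfies (6) for almost every $z$, and hence for every $z$ by right-continuity. This proves existence. Lemma A.2 gives uniqueness, so the whole sequence converges to the solution $A$.

For each $\lambda$, the variable $R$ therefore converges in law to $t-S_{A_\lambda}$. The sign function differs from the continuous function $r\mapsto\max(-1,\min(1,r/\delta))$ only where $0<|r|<\delta$. So Lemma A.5 gives
$$\mathbb E_\lambda\operatorname{sign}R\to\mathbb E\operatorname{sign}(t-S_{A_\lambda}).$$
By (13), $|\mathbb E_\lambda\operatorname{sign}R+\operatorname{sign}\lambda|\le Ce^{-c|\lambda|}$. Dominated convergence now yields
$$g_\theta(s)\to g(t)\qquad\text{as }(s,\theta)\to(t,\infty).$$
Together with (17), this shows that $G$ is differentiable at $t$ with derivative $g(t)$. The same exponential bound shows that $g_\theta$ is bounded on $(1,T]$ uniformly in $\theta$. So the limit in (17) passes under the integral, and $G(t)=\pi^2/6+\int_1^tg$. ∎
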